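\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm, bbm, mathtools, natbib}
\allowdisplaybreaks
\usepackage{hyperref}
\usepackage{fullpage}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\1}{\mathbbm{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tp}{\tilde p}
\newcommand{\CalDist}{\mathrm{CalDist}}
\newcommand{\MCDist}{\mathrm{MCDist}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sa}{\textsf{Sieve-Ahead}}
\newcommand{\asa}{\textsf{Almost-Sieve-Ahead}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{proofof}[1]{\par\medskip{\noindent \textit{Proof of #1.}}}{\hspace*{\fill} $\qed$ \par\medskip}

\title{A Deterministic Predictor Obtaining $\tilde O(\sqrt{dT}) + \poly(d)$\\ Distance to Multicalibration}
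\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\cite{dwork2024fairness} introduced the \emph{strong distance to online multicalibration}: the $\ell_1$ distance from a sequence of predictions to a single sequence that is perfectly calibrated on every group in a given family. They showed that it can be linear in $T$, and gave algorithms only for a weaker measure. We show that its optimal rate is governed by the linear rank $d$ of the family. We give a deterministic predictor with distance $\tilde O(\sqrt{dT}) + \poly(d)$ against any adversary, where known methods give $O(\sqrt{2^dT})$. For every family of groups this is optimal up to logarithmic factors, even among randomized predictors, once $T$ exceeds a fixed polynomial in $d$. The running time is $T^{\tilde O(d)}$. Assuming that Learning with Errors is hard, no predictor running in time $\poly(d,T)$ has a comparable guarantee.
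\end{abstract}

\section{Introduction}
Predictions are \emph{multicalibrated} if they are calibrated on each of a family of possibly overlapping groups \citep{hebert2018multicalibration}. For a single group, \cite{blasiok2023unifying} suggested scoring a predictor by how much it must be changed to become perfectly calibrated. The online rate for this score is $\Theta(\sqrt T)$: \cite{qiao2024distance} proved the upper bound, \cite{arunachaleswaran2025elementary} attained it with a simple deterministic algorithm, and \cite{ji2026matching} proved the lower bound. \cite{dwork2024fairness} define two extensions to many groups. The standard one allows a different repair for each group, and they show how to make it small. The strong one asks for one repair that works for all groups at once, so it is the actual distance to the set of multicalibrated sequences. They show that it can be linear in $T$ for a family that grows with $T$. (\cite{derhake2025auditability} study the corresponding batch measures, and find obstacles to auditing the strong one.) This leaves open how the strong distance depends on the family. The best upper bound we know of treats every intersection of groups separately, and can be exponential in the number of groups.

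Here we show that the rate is $\sqrt{dT}$, up to logarithmic factors and an additive $\poly(d)$, where $d$ is the rank of the family and so is at most the number of groups. We build on the idea of \cite{arunachaleswaran2025elementary}, which has roots in \cite{foster1999proof} and \cite{gupta2022faster}: simulate a predictor that commits to two adjacent grid points and picks between them after seeing the outcome, and predict next to it. We apply their rule to a mixture of betting strategies, as in defensive forecasting \citep{vovk2005defensive}. The simulated predictor can then pass tests that depend discontinuously on its own past and present predictions. Our contribution is a family of such tests, built from characters of $\Z^d$, that forces an \emph{exact} repair to exist nearby.

\medskip
\begin{algorithm}[H]
\KwIn{Grid $V$ and tests $\cF$ (Section \ref{sec:analysis}); rates $E = \{\pm 2^{-j} : 1 \le j \le \lceil \log_2 T\rceil\}$}
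\KwOut{Predictions $p^{1:T} \in V^T$}
\For{$t = 1$ \KwTo $T$}{
Observe the context $x^t$, and for each $v \in V$ compute
$$\alpha^t(v) := \sum_{f \in \cF}\sum_{\eta \in E} \eta f^t(v) \prod_{s=1}^{t-1}\big(1 + \eta f^s(\tp^s)(y^s - \tp^s)\big)$$
Let $v_+$ be the least positive point of $V$ with $\alpha^t(v_+) \le 0$, and let $v_-$ be its predecessor in $V$\;
Predict $p^t = v_-$\;
Observe $y^t$, and record the look-ahead prediction $\tp^t = v_-$ if $y^t = 0$, or $\tp^t = v_+$ if $y^t = 1$\;
}
\caption{\asa}
\label{alg:1}
\end{algorithm}

\section{Setting}
Fix a horizon $T \ge 2$ and a family $\cG$ of groups, each a $\{0,1\}$-valued function of a context. In round $t$ an adversary shows a context $x^t$, the forecaster announces $p^t \in [0,1]$, and the adversary picks $y^t \in \{0,1\}$. A sequence $q^{1:T} \in [0,1]^T$ is \emph{perfectly multicalibrated} if
\[
\sum_{t=1}^T \1[q^t = v]\, g(x^t)\,(y^t - v) = 0 \qquad \text{for all } v \in [0,1] \text{ and } g \in \cG.
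\]
Let $\cC$ be the set of such sequences; it always contains $y^{1:T}$. The strong distance of \cite{dwork2024fairness}, which we simply call \emph{distance to multicalibration}, is
\[
\MCDist(p^{1:T}) = \inf_{q^{1:T} \in \cC} \|p^{1:T} - q^{1:T}\|_1 .
\]
When $\cG$ contains only the constant function $1$, this is the distance to calibration, $\CalDist$.

The \emph{rank} $d \ge 1$ of $\cG$ is the dimension of its linear span. The constraints are linear in $g$, so we may keep $d$ groups that form a basis and identify each context with its membership vector $x^t \in \{0,1\}^d$. Call a set $S$ of rounds \emph{balanced at $v$} if $\sum_{t \in S} x^t(y^t - v) = 0$. Any partition of the rounds into balanced sets gives a member of $\cC$, and a singleton $\{t\}$ is always balanced at $y^t$. We begin with what follows from the case of one group.

\begin{lemma}\label{lem:atoms}
Let $\CalDist_x$ be the distance to calibration on the rounds with $x^t = x$. Then $\MCDist(p^{1:T}) \le \sum_x \CalDist_x$, with equality if the distinct vectors $x$ that occur are linearly independent.
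\end{lemma}
\begin{proof}
The constraint at $v$ reads $\sum_x \big(\sum_{t:\, x^t = x,\, q^t = v}(y^t - v)\big)x = 0$. It holds if every inner sum vanishes. Under linear independence it holds only in that case.
\end{proof}

Running the $2\sqrt T + 1$ algorithm of \cite{arunachaleswaran2025elementary} once for each vector $x$ therefore gives distance at most $2\sqrt{2^dT} + 2^d$. The obstacle to doing better is exactness. With one group, every set of rounds is balanced at its mean outcome. With $d$ groups, one number $v$ must satisfy $d$ equations, and a large set may have no nonempty subset that is balanced at any $v \in (0,1)$. Nevertheless, the exponential dependence can be removed.

\begin{theorem}\label{thm:alg}
There is an absolute constant $c$ such that for every family of rank $d$, Algorithm \ref{alg:1} (\asa) guarantees against any sequence of contexts and outcomes that
\[
\MCDist(p^{1:T}) = O\Big(\sqrt{dT\log(2d)\log T} + d^{\,c}\Big).
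\]
It uses $T^{O(d\log 2d)}$ real arithmetic operations.
\end{theorem}

Our value of $c$ is large, and we have not tried to optimize it. In Section \ref{sec:lower} we show that $\Omega(\min\{T,\sqrt{dT}\})$ is unavoidable for every family, that $c \ge 2$ is necessary, and that running time $\poly(d,T)$ is ruled out by a standard cryptographic assumption.

\section{Analysis of Algorithm \ref{alg:1}}\label{sec:analysis}
Let \sa{} be the hypothetical predictor that outputs $\tp^{1:T}$. Nearly all of the analysis concerns \sa. We may assume $d \le T$, since the distance is never more than $T$. The \emph{mass} of a round is $\omega^t = |y^t - \tp^t|$, which is the cost of repairing it as a singleton, and we write $\omega(S) = \sum_{t \in S}\omega^t$. Let $n(k) = O(k\log 2k)$ be the least positive integer $n$ with
\begin{equation}\label{eq:n}
(2n^2+2)^k \le e^{n/400}.
\end{equation}
Put $D = n(d)$, $L = C_1 D\ln T$, and $\err(S) = \sqrt{L\,\omega(S)} + L$. Here $C_1$, and later $C_2$, are sufficiently large absolute constants. The notation $O^*(\cdot)$ hides a fixed polynomial in $d\log T$.

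The repair will take place on a tree of intervals. Each interval sets aside a few rounds as they arrive. In hindsight, linear programs divide most of the other rounds into nearly balanced sets, and the rounds that were set aside cancel the remaining errors exactly. This plan is an instance of the absorbing method \citep{rodl2006dirac}.

\paragraph{The grid.}
Let $h = \lceil \frac{3}{10}\log_4 T\rceil$ and $h' = \lceil \frac12 \log_4 T\rceil$. The \emph{shells} are the intervals $[2^{-i-1}, 2^{-i}]$ and $[1-2^{-i}, 1-2^{-i-1}]$ for $1 \le i \le 2h'$. Each shell is the root of a tree of \emph{cells} of depth $h'$, in which the children of a cell are its four quarters. Cells of depth at most $h$ are \emph{coarse}. For a given shell and $y \in \{0,1\}$, let $r_y$ be the distance from $y$ to the shell. The length of the shell is at most $r_y$, so any two points $p,v$ of a cell of depth $j$ satisfy
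\begin{equation}\label{eq:shell}
r_y \le |y - p| \le 2r_y \qquad\text{and}\qquad |p - v| \le 4^{-j}r_y.
\end{equation}
The \emph{height} of a reduced fraction $v = a/b \in (0,1)$ is $H(v) = \min\{a, b-a\}$. Exact balance is cheaper at small heights. The following estimate is essentially due to \cite{kruyswijk1977small}; rational grids are also used by \cite{wang2026sharp} to round repairs for one group.

\begin{lemma}\label{lem:grid}
We can choose a rational $v_I$ in the interior of each cell $I$ so that, in each shell, the heights $H(v_I)$ of the cells of depth $j$ sum to $O(8^j)$.
\end{lemma}
\begin{proof}
By symmetry consider $[2^{-i-1},2^{-i}]$. Scaling by $2^i$ turns its cells of depth $j$ into intervals of length $1/m$ tiling $[1/2,1]$, where $m = 2\cdot 4^j$. In the interior of each, take a fraction with least denominator $b_I$, and scale it back to get $v_I$. Then $H(v_I) \le b_I$.

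Suppose $b_I > B$ for an integer $B \ge 1$. By Dirichlet's approximation theorem, the midpoint of the scaled interval is within $1/(bB)$ of some $a/b \in [0,1]$ with $b \le B$. This fraction is not in the interior, so $b \le 2m/B$. For each such $b$ there are at most $2b$ fractions, and each is within $1/(bB)$ of at most $2m/(bB) + 1 \le 4m/(bB)$ midpoints. Hence at most $16m^2/B^2$ cells have $b_I > B$, and $\sum_I b_I \le m + \sum_{B \ge 1}\min\{m, 16m^2/B^2\} = O(m^{3/2})$.
\end{proof}

The grid $V$ consists of $0$, $1$, and the points $v_I$ for cells of depth $h'$. Adjacent grid points differ by at most $4^{-h'} \le 1/\sqrt T$. A round \emph{belongs} to the cells that contain $\tp^t$. If $\tp^t \in \{0,1\}$ then $\tp^t = y^t$, and the round needs no repair.

\paragraph{Sieves.}
A \emph{sieve} decides which rounds to set aside. It has a dimension $k$ and a \emph{reserve} $R$ with $1 \le R \le T^{O(1)}$. It is offered rounds from one shell, each with a feature vector $\phi^t \in \{-1,0,1\}^k$. Put $n = n(k)$, $Q = 2n^2+2$, and $M = C_2n^5RL$. For $\theta \in \Z_Q^k$ let $\chi_\theta(\phi) = \exp(2\pi \mathrm{i}\langle\theta,\phi\rangle/Q)$.

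A \emph{lazy draw} from a set $P$ of rounds selects nothing with probability $1/2$, and otherwise selects a round with probability proportional to its mass. The selected feature vector (zero if there is none) has Fourier transform
\[
\hat P(\theta) = \sum_{t \in P}\frac{\omega^t}{\omega(P)}\cdot\frac{1 + \chi_\theta(\phi^t)}{2}.
\]
The sieve stores closed batches $B_1,\dots,B_l$ of rounds, one open batch, and a list of rounds called the basis. Initially $l=0$ and nothing is stored. Let $\mu$ be the distribution on $\Z_Q^k$ of the feature sum of $n$ independent lazy draws from each closed batch, so that $\hat\mu(\theta) = \prod_{i \le l}\hat B_i(\theta)^n$. An offered round $t$ is handled as follows.
\begin{enumerate}
\item If $\sum_\theta |\hat\mu(\theta)|^2\,|1 - \chi_\theta(\phi^t)|^2 > \frac{1}{100}\sum_\theta|\hat\mu(\theta)|^2$, then $t$ joins the open batch. If that batch has mass at least $M$ at the end of the round, it is closed and a new one is opened.
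\item Otherwise, if $\phi^t$ is not a $\{-1,0,1\}$-combination of the features of the basis, then $t$ joins the basis.
\item Otherwise $t$ \emph{passes}. Its \emph{code} $c^t$ is the coefficient vector of the lexicographically first such combination.
\end{enumerate}
In the first two cases the round is \emph{held}.

\begin{lemma}\label{lem:size}
A sieve closes fewer than $n$ batches, and its basis has fewer than $n$ rounds. In particular, it holds mass $O(n^6RL)$.
\end{lemma}
\begin{proof}
The potential $\sum_\theta|\hat\mu(\theta)|^2$ starts at $Q^k$ and is always at least $|\hat\mu(0)|^2 = 1$. Closing a batch $B$ multiplies $|\hat\mu(\theta)|^2$ by $|\hat B(\theta)|^{2n}$, and by convexity
\[
|\hat B(\theta)|^{2n} \le |\hat B(\theta)|^2 \le \sum_{t \in B}\frac{\omega^t}{\omega(B)}\Big(1 - \frac{|1 - \chi_\theta(\phi^t)|^2}{4}\Big).
\]
Since $\mu$ did not change while $B$ was open, the condition in step 1 shows that the potential is multiplied by less than $1 - 1/400 < e^{-1/400}$. By \eqref{eq:n} this happens fewer than $n$ times.

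By step 2, distinct subsets of the basis have distinct feature sums. So $n$ basis rounds would give $2^n \le (2n+1)^k$, contradicting \eqref{eq:n}.
\end{proof}

We pad codes with zeros to length $n$. Then $\phi^t$ is the image of $c^t$ under one linear map, the same for all rounds that pass.

We use two kinds of sieves. Each coarse cell $I$ has a \emph{coarse sieve} with features $x^t$ and reserve $R_I = 8D^3(H(v_I) + 16D)$. A round is offered to the sieves of the coarse cells to which it belongs, from the root downwards, until one of them holds it. Let $N_I$ be the set of rounds that pass the sieve of $I$, and let $c_I^t \in \{-1,0,1\}^D$ be their codes. Next, for each grid point $v$ in a cell $I$ of depth $h$, let $N_v = \{t \in N_I : \tp^t = v\}$. Every round of $N_v$ is offered to each of $T$ \emph{fine sieves} for $v$, which have features $c_I^t$ and reserves $1,\dots,T$. Only one of these will be used, but we choose it in hindsight.

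\paragraph{The tests.}
A \emph{test} $f$ supplies in each round a function $f^t : V \to [-1,1]$ with $f^t(0) = f^t(1) = 0$, determined by $x^{1:t}$, $y^{1:t-1}$ and $\tp^{1:t-1}$. For each candidate $v \in V$, this information determines what every sieve would do with round $t$ if $\tp^t$ were $v$. By ``the test $\xi^t$ on $N$'' we mean that $f^t(v)$ is the value that $\xi^t\1[t \in N]$ would then take. Write $\clip(z) = \max\{-1,\min\{1,z\}\}$. The family $\cF$ consists of:
\begin{itemize}
\item[(a)] for each shell, the constant $1$ on the rounds belonging to it;
\item[(b)] for each sieve, each $i \le n$ and each $\theta$, the real and imaginary parts of $\chi_\theta(\phi^t)$ on the $i$th batch;
\item[(c)] for each fine sieve, each coordinate of its code on the rounds that pass it;
\item[(d)] for each coarse cell $J$ and each $\lambda \in [-T,T]^{2D}$ whose coordinates are multiples of $1/(DT)$, the test $\clip(\langle\lambda,\psi_J^t\rangle)$ on $N_J$. Here $\psi_J^t = (c_I^t, c_J^t)$ if $J$ has parent $I$, and $\psi_J^t = (0,c_J^t)$ if $J$ is a shell.
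\end{itemize}
There are $T^{O(1)}$ sieves, each with $T^{O(D)}$ characters. So $|\cF| = T^{O(D)}$, regardless of $C_1$ and $C_2$, and we choose $C_1$ so that $|\cF||E| \le e^L$. Looking ahead lets us pass all of these tests.

\begin{lemma}\label{lem:tests}
If $f \in \cF$ is a test on $N$, then $\big|\sum_t f^t(\tp^t)(y^t - \tp^t)\big| \le 3\,\err(N)$.
\end{lemma}
\begin{proof}
Since $\alpha^t(0) = \alpha^t(1) = 0$, the point $v_+$ exists and $\alpha^t(v_-) \ge 0 \ge \alpha^t(v_+)$. In round $t$, the sum
\[
\sum_{f,\eta}\ \prod_{s \le t}\big(1 + \eta f^s(\tp^s)(y^s - \tp^s)\big)
\]
changes by $\alpha^t(\tp^t)(y^t - \tp^t)$, which is at most $0$ for either outcome. The products are positive, so each stays at most $e^L$. Fix $f$ and let $z^t = f^t(\tp^t)(y^t - \tp^t)$, so that $\sum_t (z^t)^2 \le \omega(N)$. Using $\ln(1+u) \ge u - u^2$ for $|u| \le 1/2$, we get $|\sum_t z^t| \le L/\eta + \eta\,\omega(N)$ for every positive $\eta \in E$. If $\omega(N) \le 4L$, take $\eta = 1/2$. Otherwise take the largest $\eta \in E$ that is at most $\sqrt{L/\omega(N)}$, which is within a factor of $2$ of that value.
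\end{proof}

\paragraph{Exact cancellation.}
The tests (b) say that characters cannot tell the two outcomes apart within a batch. We deduce that the two outcomes have many subset sums in common. Fourier analysis was used to find exactly balanced subsets, in a different setting, by \cite{kuperberg2017probabilistic}.

\begin{lemma}\label{lem:switch}
For each round $\beta$ in the basis of a sieve, there is $u \in \Z^k$ with the following property. For every set $F$ of rounds with $\omega(F) \le R$, every $y \in \{0,1\}$ and every $z \in \{0,\phi^\beta\}$, there is a set of at most $n^2$ rounds held by the sieve, all outside $F$ and all with outcome $y$, whose features sum to $u + z$.
\end{lemma}
\begin{proof}
Let $B_1,\dots,B_l$ and $\mu$ be as they were when $\beta$ arrived. Put $m_y = \lceil 2R/r_y\rceil \le 3R/r_y$ and $\varepsilon = 1/(50n^2)$.

We first claim that in each closed batch $B$, the set $B^y$ of rounds with outcome $y$ can be split into $nm_y$ nonempty parts $P$, each satisfying $|\hat P(\theta) - \hat B(\theta)| \le \varepsilon$ for all $\theta$. Write $\sigma_\theta(P) = \sum_{t \in P}\omega^t\chi_\theta(\phi^t)$ and $W = \omega(B) \ge M$. By Lemma \ref{lem:tests} and the tests (b),
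\[
\sigma_\theta(B^1) - \sigma_\theta(B^0) = \sum_{t \in B}\chi_\theta(\phi^t)(y^t - \tp^t) = O(\sqrt{LW}),
\]
so $2\sigma_\theta(B^y) = \sigma_\theta(B) + O(\sqrt{LW})$. Assign each round of $B^y$ to an independent uniformly random part. Then $\sigma_\theta(P)$ has mean $\sigma_\theta(B^y)/(nm_y)$. By \eqref{eq:shell}, it is a sum of independent terms of modulus at most $2r_y$, with total variance at most $2r_yW/(nm_y)$. There are $nm_yQ^k = e^{O(L)}$ pairs $(P,\theta)$. So Bernstein's inequality and a union bound give an assignment in which, for all of them,
\[
\left|\frac{2nm_y\,\sigma_\theta(P)}{W} - \frac{\sigma_\theta(B)}{W}\right| = O\left(\sqrt{\frac{nRL}{M}} + \frac{nRL}{M}\right) \le \frac{\varepsilon}{3},
\]
where the last step holds for large $C_2$. The case $\theta = 0$ says that $2nm_y\,\omega(P)/W$ is within $\varepsilon/3$ of $1$. Hence $|\sigma_\theta(P)/\omega(P) - \sigma_\theta(B)/W| \le \varepsilon$, which proves the claim.

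For each $y$, arrange these parts into $m_y$ disjoint \emph{bundles}, each with $n$ parts from every closed batch. Fix a bundle and take one independent lazy draw from each of its parts. This selects at most $nl \le n^2$ distinct rounds. Let $\nu$ be the distribution of their feature sum in $\Z_Q^k$. If $|\hat B_i(\theta)| \ge 1/2$ for all $i$, then
\[
|\hat\nu(\theta) - \hat\mu(\theta)| \le \big((1+2\varepsilon)^{n^2} - 1\big)|\hat\mu(\theta)| \le |\hat\mu(\theta)|/20.
\]
For every other $\theta$, both $|\hat\nu(\theta)|$ and $|\hat\mu(\theta)|$ are at most $(2/3)^n$. By \eqref{eq:n}, these $\theta$ contribute at most $4Q^k(4/9)^n \le 1/400$ to $\sum_\theta|\hat\nu(\theta) - \hat\mu(\theta)|^2$. Since $\sum_\theta|\hat\mu(\theta)|^2 \ge 1$, Parseval's identity gives $\|\nu - \mu\|_2 \le \|\mu\|_2/10$. Because $\beta$ did not join a batch, Parseval's identity also gives $\|\mu(\cdot + \phi^\beta) - \mu\|_2 \le \|\mu\|_2/10$. Thus
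\[
\|\nu(\cdot + z) - \mu\|_2 \le \|\mu\|_2/5 \qquad\text{for } z \in \{0,\phi^\beta\}.
\]

Now draw $u \in \Z_Q^k$ with probability $\mu(u)^2/\|\mu\|_2^2$. For each bundle and each $z$, the last display shows that $\nu(u+z) = 0$ with probability at most $1/25$. By Markov's inequality and a union bound, with probability at least $1 - 8/25$ the following holds for all four pairs $(y,z)$: more than half of the bundles for $y$ have $\nu(u+z) > 0$. Fix such a $u$. Since $\mu(u) > 0$, it has an integer representative in $[-n^2,n^2]^k$. Since $Q > 2n^2+1$, a sum of at most $n^2$ features that is congruent to $u+z$ is equal to it. Finally, $F$ contains at most $R/r_y \le m_y/2$ held rounds with outcome $y$, so it misses one of the bundles with $\nu(u+z)>0$.
\end{proof}

\begin{lemma}\label{lem:complete}
Consider a sieve and a rational $v$ in its shell. Let $S$ be a set of rounds that pass the sieve and satisfy $\|\sum_{t \in S}c^t(y^t - v)\|_\infty \le C$. Let $F$ be a set of rounds with $\omega(F) + 8n^3(H(v) + C) \le R$. Then there is a set $U$ of rounds held by the sieve, disjoint from $F$, with $\sum_{t \in S \cup U}\phi^t(y^t - v) = 0$.
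\end{lemma}
\begin{proof}
Write $v = a/b$ in lowest terms. Expanding the codes gives
\[
\sum_{t \in S}\phi^t(y^t - v) = \sum_\beta \frac{\kappa_\beta}{b}\,\phi^\beta,
\]
where $\beta$ ranges over the basis and each $\kappa_\beta$ is an integer with $|\kappa_\beta| \le Cb$. We cancel the terms one at a time.

Since $a$ and $b-a$ are coprime, the equation $j_1(b-a) - j_0a = -\kappa_\beta$ has nonnegative integer solutions. The least one has $j_1 < a$ or $j_0 < b-a$. It therefore has $j_1 \le ma$ and $j_0 \le m(b-a)$, where $m = \lceil 1 + Cb/(a(b-a))\rceil$. With $u$ from Lemma \ref{lem:switch}, select $ma$ sets with outcome $1$ and $m(b-a)$ sets with outcome $0$, each of at most $n^2$ rounds. Let $j_y$ of the sets with outcome $y$ have feature sum $u + \phi^\beta$, and let the others have feature sum $u$. If they are disjoint, together they contribute
\[
\frac{b-a}{b}\big(ma\,u + j_1\phi^\beta\big) - \frac ab\big(m(b-a)\,u + j_0\phi^\beta\big) = -\frac{\kappa_\beta}{b}\,\phi^\beta.
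\]
By \eqref{eq:shell} we have $\omega^t \le 2|y^t - v|$, so their total mass is at most $4n^2m\,a(b-a)/b \le 4n^2(2H(v) + C)$. Over the whole basis this is at most $8n^3(H(v)+C)$. Hence $F$ and all sets selected so far always have total mass at most $R$, and Lemma \ref{lem:switch} lets each new set avoid them.
\end{proof}

\paragraph{Approximate cancellation.}
The tests (d) supply the nearly balanced sets. We round linear programs at a vertex, as in \cite{beck1981integer}.

\begin{lemma}\label{lem:trim}
For every coarse cell $J$ and every $A \subseteq N_J$, there is $K \subseteq A$ with
\[
\Big\|\sum_{t \in K}\psi_J^t(y^t - \tp^t)\Big\|_\infty \le 2D+1 \qquad\text{and}\qquad \omega(A\setminus K) \le \omega(N_J \setminus A) + 4\,\err(N_J).
\]
\end{lemma}
\begin{proof}
Let $z^t = \psi_J^t(y^t - \tp^t)$. Minimize $\sum_{t \in A}(1 - \gamma^t)\omega^t$ over $\gamma \in [0,1]^A$ subject to $\|\sum_{t \in A}\gamma^tz^t\|_\infty \le 1$. This program is feasible, and by duality its value is
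\[
\max_{\lambda \in \mathbb{R}^{2D}}\Big(\sum_{t \in A}\min\{\omega^t, \langle\lambda,z^t\rangle\} - \|\lambda\|_1\Big).
\]
The expression is negative if $\|\lambda\|_1 > T$. Otherwise, rounding $\lambda$ to the nearest vector in (d) changes each $\langle\lambda,\psi_J^t\rangle$ by at most $1/T$. Since $y^t - \tp^t = \pm\omega^t$, Lemma \ref{lem:tests} gives
\[
\sum_{t \in A}\min\{\omega^t,\langle\lambda,z^t\rangle\} \le \sum_{t \in A}\clip(\langle\lambda,\psi_J^t\rangle)(y^t - \tp^t) \le 3\,\err(N_J) + 1 + \omega(N_J\setminus A).
\]
An optimal vertex $\gamma$ has at most $2D$ fractional coordinates. Take $K = \{t : \gamma^t > 0\}$.
\end{proof}

We can now repair the predictions of \sa.

\begin{theorem}\label{thm:lookahead}
On every sequence of contexts and outcomes, \sa{} satisfies $\MCDist(\tp^{1:T}) \le O(\sqrt{LT}) + O^*(T^{9/20})$.
\end{theorem}
\begin{proof}
Fix a shell, and let $W$ be the mass of its rounds. We will partition these rounds into balanced sets at cost $O(\sqrt{LW}) + O^*(T^{9/20})$. Let $\Gamma$ be the mass held by the coarse sieves of the shell. By Lemmas \ref{lem:grid} and \ref{lem:size},
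\[
\Gamma = O^*\Big(\sum_{I\text{ coarse}} R_I\Big) = O^*(8^h) = O^*(T^{9/20}).
\]

\emph{Step 1: trimming.} Let $K^{(-1)}$ be the set of rounds of the shell that no coarse sieve holds. For $j = 0,\dots,h$ in turn, apply Lemma \ref{lem:trim} to each cell $J$ of depth $j$ with $A = K^{(j-1)}\cap N_J$. Call the result $K_J$, and let $K^{(j)}$ be the union of these sets. Let $\Delta_j = W - \omega(K^{(j)})$, so that $\Delta_{-1} = \Gamma$. At depth $j$ the sets $A$ partition $K^{(j-1)}$, and the sets $N_J \setminus A$ are disjoint and lie outside $K^{(j-1)}$. So by the Cauchy--Schwarz inequality over the $4^j$ cells,
\[
\Delta_j - \Delta_{j-1} \le \Delta_{j-1} + 4\big(2^j\sqrt{LW} + 4^jL\big).
\]
Solving the recurrence gives
\begin{equation}\label{eq:delta}
\Delta_j = O\big(2^j\Gamma + (j+1)2^j\sqrt{LW} + 4^jL\big).
\end{equation}
For a cell $I$ of depth $j < h$, let $S_I = K_I\setminus K^{(j+1)}$. These sets have total mass at most $\Delta_{j+1}$. The set $S_I$ is obtained from $K_I$ by removing the four disjoint subsets $K_J$ of its children, and $c_I^t$ is part of both $\psi_I^t$ and $\psi_J^t$. Therefore
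\begin{equation}\label{eq:residual}
\Big\|\sum_{t \in S_I}c_I^t(y^t - \tp^t)\Big\|_\infty \le 5(2D+1) \le 15D.
\end{equation}

\emph{Step 2: rounds that keep their prediction.} Let $I$ have depth $h$, and let $v$ be a grid point in $I$. Put
\[
F_v = N_v\setminus K_I, \qquad C_v = \omega(F_v) + 3\,\err(N_v), \qquad R_v = \big\lceil\omega(F_v) + 8\,n(D)^3(H(v) + C_v)\big\rceil.
\]
Suppose $R_v \le T$, and consider the fine sieve for $v$ with reserve $R_v$. Let $S$ be the set of rounds outside $F_v$ that pass it. By Lemma \ref{lem:tests} and the tests (c), its codes satisfy $\|\sum_{t \in S}c^t(y^t - v)\|_\infty \le C_v$. Lemma \ref{lem:complete} then extends $S$ to a set $Z_v \subseteq N_v \cap K_I$ with
\begin{equation}\label{eq:zero}
\sum_{t \in Z_v}c_I^t(y^t - v) = 0.
\end{equation}
All other rounds of $N_v \cap K_I$ are held by this sieve, so they have mass $O^*(R_v)$ by Lemma \ref{lem:size}. If $R_v > T$, take $Z_v = \emptyset$; then \eqref{eq:zero} and the mass bound are trivial.

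Since $x^t$ is a fixed linear image of $c_I^t$, the set $Z_v$ is balanced at $v$. Its rounds have $\tp^t = v$, so they cost nothing. Let $S_I = K_I \setminus\bigcup_v Z_v$. By \eqref{eq:zero} and Lemma \ref{lem:trim}, it also satisfies \eqref{eq:residual}. The shell has $4^{h'} = O(\sqrt T)$ grid points. Summing over them, we have $\sum_v\omega(F_v) \le \Delta_h$, $\sum_v H(v) = O(T^{3/4})$ by Lemma \ref{lem:grid}, and $\sum_v\err(N_v) = O^*(T^{3/4})$ by Cauchy--Schwarz. Hence
\begin{equation}\label{eq:bottom}
\sum_{I \text{ of depth } h}\omega(S_I) = O^*(\Delta_h + T^{3/4}).
\end{equation}

\emph{Step 3: rounds that move within a cell.} Let $I$ be a coarse cell of depth $j$, and write $w = 4^{-j}$ and $v = v_I$. For $t \in S_I$ define
\[
\gamma^t = \frac{y^t - \tp^t}{(1+w)(y^t - v)}.
\]
By \eqref{eq:shell} we have $(1+w)^{-2} \le \gamma^t \le 1$, so $\sum_{t \in S_I}(1-\gamma^t)\omega^t \le 2w\,\omega(S_I)$. By \eqref{eq:residual}, the vector $\sum_{t \in S_I}\gamma^tc_I^t(y^t - v)$ has $\ell_\infty$ norm at most $15D$. The weights in $[0,1]^{S_I}$ that produce this same vector form a polytope. Take a vertex that minimizes $\sum_t(1-\gamma^t)\omega^t$. It has at most $D$ fractional coordinates, so its support $S_I'$ satisfies
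\[
\Big\|\sum_{t \in S_I'}c_I^t(y^t - v)\Big\|_\infty \le 16D \qquad\text{and}\qquad \omega(S_I\setminus S_I') \le 2w\,\omega(S_I).
\]
By the choice of $R_I$, Lemma \ref{lem:complete} applies with $F = \emptyset$. It gives a set $U_I$, held by the sieve of $I$, such that $S_I' \cup U_I$ is balanced at $v_I$. By \eqref{eq:shell}, moving a round $t$ of this set to $v_I$ costs at most $w\,\omega^t$.

\emph{Step 4: the total cost.} The sets $Z_v$ and $S_I$ partition $K^{(0)}$. The sets $U_I$ are disjoint and lie outside $K^{(0)}$. So we may use the balanced sets $Z_v$ and $S_I' \cup U_I$, and make every other round a singleton. A round outside $K^{(0)}$ costs at most its mass, and a set $S_I$ of depth $j$ costs at most $3\cdot4^{-j}\omega(S_I)$. By \eqref{eq:bottom} and \eqref{eq:delta}, the shell costs at most
\[
\Delta_0 + 3\sum_{j<h}4^{-j}\Delta_{j+1} + 4^{-h}\,O^*(\Delta_h + T^{3/4})
\ \le\ O(\sqrt{LW}) + O^*\big(1 + \Gamma + 2^{-h}\sqrt T + 4^{-h}T^{3/4}\big).
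\]
Since $4^h \ge T^{3/10}$, the last term is $O^*(T^{9/20})$.

It remains to sum over the $4h'$ shells. In $[2^{-i-1},2^{-i}]$ we have $\omega^t \le (y^t - \tp^t) + 2\tp^t$. So the test (a) gives $W \le 3\sqrt{LW} + 3L + 2^{1-i}T$, and hence $W = O(2^{-i}T + L)$. The mirror image is symmetric. The terms $\sqrt{LW}$ therefore sum to $O(\sqrt{LT} + h'L)$.
\end{proof}

\sa{} uses $y^t$ to choose $\tp^t$, so it is not a legal forecaster. But the pair $v_-, v_+$ depends only on the current context and the past, so \asa{} can compute it in time. The sieves and tests see only the look-ahead predictions. This is why their discontinuities do no harm: the real predictions enter only through the triangle inequality.

\begin{proofof}{Theorem \ref{thm:alg}}
Both $p^t$ and $\tp^t$ lie in $\{v_-,v_+\}$, so $|p^t - \tp^t| \le 1/\sqrt T$. By Theorem \ref{thm:lookahead},
\begin{align*}
\MCDist(p^{1:T}) &\le \|p^{1:T} - \tp^{1:T}\|_1 + \MCDist(\tp^{1:T})\\
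&\le \sqrt T + O(\sqrt{LT}) + O^*(T^{9/20}).
\end{align*}
We have $L = O(d\log(2d)\log T)$. The last term is $O(d^{\,c'}T^{0.46})$ for an absolute constant $c'$. Considering separately $T \ge d^{\,25c'}$ and $T < d^{\,25c'}$ shows that $d^{\,c'}T^{0.46} \le \sqrt T + d^{\,13c'}$. Each round evaluates $T^{O(D)}$ tests and Fourier coefficients at each grid point, which gives the running time.
\end{proofof}

\section{Lower Bounds}\label{sec:lower}
\citet{ji2026matching} prove that for every horizon $m \ge 1$ and every randomized forecaster, some outcome sequence forces $\mathbb{E}[\CalDist] \ge \frac{9}{310}\sqrt m$. Together with Lemma \ref{lem:atoms}, this shows that rank is the right parameter for every family.

\begin{theorem}\label{thm:lower}
For every family of rank $d$ and every randomized forecaster, some adversary forces $\mathbb{E}[\MCDist(p^{1:T})] \ge \frac{1}{50}\min\{T,\sqrt{dT}\}$.
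\end{theorem}
\begin{proof}
Choose $d' = \min\{d,T\}$ contexts with linearly independent membership vectors. Show each of them for one phase of at least $\lfloor T/d'\rfloor \ge T/(2d')$ rounds. In each phase, apply the bound of \cite{ji2026matching} to the forecaster conditioned on the earlier phases. By the equality in Lemma \ref{lem:atoms}, the expected distance is at least $\frac{9}{310}d'\sqrt{T/(2d')} \ge \frac1{50}\sqrt{d'T}$.
\end{proof}

For the remaining bounds, let the groups be the $d$ coordinates of $\{0,1\}^d$. Suppose some $\lambda$ has $\langle\lambda,x^t\rangle(2y^t-1) > 0$ for all $t$. In a set balanced at $v$, the terms $\langle\lambda,x^t\rangle(y^t - v)$ are nonnegative and sum to zero, so all of its outcomes equal $v$. Thus $\cC = \{y^{1:T}\}$. Halfspaces on the Boolean cube have optimal mistake bound $\Omega(d^2)$ \citep{maass1994fast}, and so they shatter a tree of that depth \citep{littlestone1988learning}. Fixing one coordinate to $1$ and following a random path in this tree forces expected distance $T/2$ for some $T = \Theta(d^2)$. So Theorem \ref{thm:alg} cannot hold with $c < 2$.

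The same argument works with a character in place of $\lambda$, and a character can be hidden from an efficient forecaster. We use the decisional Learning with Errors (LWE) assumption of \cite{regev2009lattices}, in the following form. For every prime $P$ with $\ell \le P \le \poly(\ell)$, polynomially many samples $(a, \langle a,s\rangle + e) \in \Z_P^{\ell}\times\Z_P$ are computationally indistinguishable from uniform. Here the secret $s$ and each $a$ are uniform, and each $e$ is a rounded centered Gaussian with standard deviation $\sqrt\ell$.

\begin{theorem}\label{thm:lwe}
Assume LWE, and fix an integer $k \ge 1$ and a randomized forecaster running in time $\poly(d,T)$. For infinitely many $d$, with $T = d^k$, some oblivious adversary forces $\mathbb{E}[\MCDist(p^{1:T})] \ge T/3$.
\end{theorem}
\begin{proof}
Let $\ell$ be large, let $d = \ell^2$, and let $P$ be the least prime above $3\ell T^2$. The outcomes are fair coins, and each context is an LWE encryption of its outcome. That is, $x^t$ is the binary expansion, padded with zeros, of
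\[
\big(a^t,\ \langle a^t,s\rangle + z^t \bmod P\big), \qquad\text{where } z^t = e^t + 2\ell(2y^t - 1).
\]
Except with negligible probability, $|e^t| \le \ell$ for all $t$. Then $z^t$ has the sign of $2y^t - 1$, and $\ell \le |z^t| \le 3\ell$. There is a homomorphism $\Z^d \to \Z_P$, depending only on $s$, that sends each $x^t$ to $z^t$. In particular $x^t \ne 0$.

Let $S$ be nonempty and balanced at $v$. Any coordinate that is not identically zero on $S$ shows that $v = j/b$ for integers $0 \le j \le b$ with $1 \le b \le T$. Applying the homomorphism gives $\sum_{t \in S}(by^t - j)z^t \equiv 0 \pmod P$. The terms are nonnegative and their sum is at most $3\ell T^2 < P$. So all of them vanish, and $y^t = v$ throughout $S$. Hence $\cC = \{y^{1:T}\}$ and $\MCDist(p^{1:T}) = \|p^{1:T} - y^{1:T}\|_1$.

If the LWE samples were replaced by uniform ones, $y^t$ would be independent of everything that the forecaster has seen when it predicts, and $\|p^{1:T} - y^{1:T}\|_1$ would have expectation $T/2$. A distinguisher can simulate the interaction from its samples and accept with probability $\|p^{1:T} - y^{1:T}\|_1/T$. So under LWE the expected distance is at least $(1/2 - o(1))T$.
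\end{proof}

In particular, under LWE no forecaster running in time $\poly(d,T)$ guarantees distance $\poly(d)\,T^{1-\delta}$ for any constant $\delta > 0$.

\end{document}
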